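\documentclass[11pt]{article}
\usepackage{amssymb, amsmath}
\newcommand{\eq}{\triangleq}
\newcommand{\B}{{\mathcal B}}
\newcommand{\x}{{\boldsymbol x}}
\newcommand{\y}{{\boldsymbol y}}
\newcommand{\0}{{\boldsymbol 0}}
\newcommand{\1}{{\boldsymbol 1}}

\begin{document}

\begin{center}
{\Large\bf Symmetric Disjunctive List-Decoding Codes of Strength Two\\[3pt]
Beyond the Random Coding Bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}\quad
We improve the lower bound of D'yachkov, Vorobyev, Polyanskii and Shchukin on the rate of binary
{\em symmetric disjunctive list-decoding} codes for strength $s=2$ and every list size $L\ge2$.
The rate is shown to exceed $2L/(5L+5)$. This is a gain of more than $8\%$ for each such $L$, and it raises
the limiting bound as $L\to\infty$ from $0.3219$ to $0.4$. We also prove that the constant-weight random coding
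bound for ordinary disjunctive list-decoding codes of strength two is not tight for any $L\ge1$.
The case $L=1$ is that of $2$-cover-free families. Both results come from random coding with blocks in place
of single symbols. No numerical improvement is obtained for $s\ge3$.
\medskip

\section{Statement of Problem and Results}
\subsection{Notations and Definitions}

Throughout, $s\ge2$ and $L\ge1$ are integers, $m\eq s+L$, and $[n]\eq\{1,\dots,n\}$. Logarithms are binary.
We write $H(\cdot)$ for the entropy, $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence,
$\nu_Q$ for the distribution on $\{0,1\}$ with $\nu_Q(1)=Q$, and $h(Q)\eq H(\nu_Q)$.
The $k$-fold product of a distribution $\mu$ is $\mu^k$.

Let $\y(1),\dots,\y(s)$ and $\x$ be binary columns of length $n$. The column $\x$ is {\em covered} by
$\y(1),\dots,\y(s)$ if $x_i\le\max_k y_i(k)$ for all $i\in[n]$. It is {\em symmetrically covered} by them if
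$$
x_i\in\{y_i(1),\dots,y_i(s)\}\qquad\text{for all } i\in[n].
$$
Equivalently, $\x$ agrees with the symmetric disjunctive sum of $\y(1),\dots,\y(s)$ wherever this sum is not an erasure.
Let $\B_n$ (respectively $\B^*_n$) be the set of all $m$-tuples
$$
(\y(1),\dots,\y(s),\x(1),\dots,\x(L))
$$
of columns of length $n$, repetitions allowed, in which each $\x(j)$ is covered (respectively symmetrically covered)
by $\y(1),\dots,\y(s)$. Both conditions are checked row by row.

\subsection{LD $s_L$-Codes and SLD $s_L$-Codes}

\textbf{Definition 1.}~\cite{dr83,sld}.\quad
A binary $(N\times t)$-matrix, $t\ge m$, is a {\em disjunctive list-decoding code} (LD $s_L$-code) of length $N$,
size $t$, strength $s$ and list size $L$ if no ordered $m$-tuple of its columns with distinct indices lies in $\B_N$.
It is a {\em symmetric disjunctive list-decoding code} (SLD $s_L$-code) if no such tuple lies in $\B^*_N$.
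\medskip

If $t_{ld}(N,s,L)$ and $t_{sld}(N,s,L)$ are the largest sizes of these codes, their {\em rates} are
$$
R_L(s)\eq\varlimsup_{N\to\infty}\frac{\log t_{ld}(N,s,L)}{N},\qquad
R^*_L(s)\eq\varlimsup_{N\to\infty}\frac{\log t_{sld}(N,s,L)}{N}.
$$
The rates do not decrease with $L$, and we put $R^*_\infty(s)\eq\lim_{L\to\infty}R^*_L(s)$.
An LD $s_1$-code is an $s$-cover-free family, and an SLD $s_1$-code is a binary $(s,1)$-separating code.

\subsection{Known Lower Bounds}

The main result of D'yachkov, Vorobyev, Polyanskii and Shchukin~\cite[Theorem~3]{sld} is obtained
from the ensemble of constant-weight codes. We use its variational form, given in the proof of~\cite[Lemma~1]{sld}:
\begin{equation}\label{old}
R^*_L(s)\ge\underline R^*_L(s)\eq\max_{0<Q<1}\frac{A^*_L(s,Q)}{s+L-1},
\end{equation}
\begin{equation}\label{Astar}
A^*_L(s,Q)\eq\min_\sigma\left\{s\,h(Q)-H(\sigma)
+L\left[h(Q)-\sigma_*\,h\!\left(\frac{Q-\sigma(\1)}{\sigma_*}\right)\right]\right\}.
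\end{equation}
Here $\sigma$ runs over the distributions on $\{0,1\}^s$ with all marginals equal to $\nu_Q$,
and $\sigma_*\eq1-\sigma(\0)-\sigma(\1)$. The term containing $\sigma_*$ is zero when $\sigma_*=0$.
The same theorem gives the limit
$$
\underline R^*_\infty(s)\eq\lim_{L\to\infty}\underline R^*_L(s)=\log\left[1+\frac{(s-1)^{s-1}}{s^s}\right].
$$
In particular, $\underline R^*_\infty(2)=\log(5/4)=0.3219\ldots$

For LD codes the constant-weight ensemble gives (see~\cite{drr89} for $L=1$ and~\cite{d14} for all $L$)
\begin{equation}\label{oldLD}
R_L(s)\ge\underline R_L(s)\eq\max_{0<Q<1}\frac{A_L(s,Q)}{s+L-1},
\end{equation}
where $A_L(s,Q)$ is defined as in~\eqref{Astar} with the square bracket replaced by
$$
h(Q)-(1-\sigma(\0))\,h\!\left(\frac{Q}{1-\sigma(\0)}\right).
$$
For $2$-cover-free families this is the bound $\underline R_1(2)\approx0.183$, which dates from 1989.

SLD codes were later generalized to $q$-ary alphabets~\cite{sh16,sep}.
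For $s=2$ and $L=1$, Randriambololona~\cite{r13} used algebraic geometry codes to prove
$R^*_1(2)\ge\frac3{50}\log11=0.207565\ldots$, whereas $\underline R^*_1(2)=0.207518\ldots$
We know of no earlier improvement of~\eqref{old} for any $L\ge2$, nor of~\eqref{oldLD} for $s=2$.

\subsection{Block Random Coding Bounds}

We build codewords from blocks of a fixed length $n$ and prescribe the frequencies of the blocks.
\medskip

\textbf{Definition 2.}\quad
Let $\mu$ be a distribution on $\{0,1\}^n$. Put
\begin{equation}\label{E}
E^*_L(s,\mu)\eq\min_\tau D(\tau\|\mu^m),
\end{equation}
where $\tau$ runs over the distributions on $\B^*_n$ under which each of the $m$ columns has distribution $\mu$.
We call such $\tau$ {\em admissible}. Define $E_L(s,\mu)$ in the same way with $\B_n$ in place of $\B^*_n$.
\medskip

Admissible distributions exist, because all $m$ columns may be taken equal.
For a nonempty set $C\subseteq\{0,1\}^n$, let $\ell_s(C)$ be the largest number of words of $C$ that are
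symmetrically covered by $s$ words of $C$. The $s$ words need not be distinct, and they are included in the count.
\medskip

\textbf{Theorem 1.}\quad (Lower bounds for SLD codes).
{\em

{\bf 1.} For all $s\ge2$ and $L\ge1$,
\begin{equation}\label{new}
R^*_L(s)\ge\widehat R^*_L(s)\eq\sup_{n,\,\mu}\frac{E^*_L(s,\mu)}{n\,(s+L-1)}\ge\underline R^*_L(s).
\end{equation}

{\bf 2.} For $s=2$ and all $L\ge1$,
\begin{equation}\label{rL}
\widehat R^*_L(2)\ge r_L\eq\frac{1}{15(L+1)}\left(6L-\log\left[1-\frac{1-2^{-L}}{128}\right]\right)
>\frac{2L}{5(L+1)}.
\end{equation}
If $L\ge2$, then $r_L>1.08\,\underline R^*_L(2)$.

{\bf 3.} For every fixed $s\ge2$ the bound $\widehat R^*_L(s)$ becomes exact as $L\to\infty$:
\begin{equation}\label{limit}
R^*_\infty(s)=\lim_{L\to\infty}\widehat R^*_L(s)
=\sup_{n}\ \max_{\varnothing\ne C\subseteq\{0,1\}^n}\frac1n\log\frac{|C|}{\ell_s(C)}.
\end{equation}
For $s=2$ we have
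$$
R^*_\infty(2)\ge\frac25>\log\frac54=\underline R^*_\infty(2).
$$
}

Table~\ref{tab} compares the two bounds for $s=2$. At $L=5$ the new bound already exceeds the limit of the old one.
For $L=1$ we get only $r_1=0.2001\ldots$, which is below the known bounds.
For $s\ge3$ we have not found a block distribution that makes the last inequality in~\eqref{new} strict.
Thus the numerical values of~\cite{sld} for $s\ge3$, and its asymptotics as $s\to\infty$, are not improved here.

\begin{table}[ht]
\caption{Lower bounds on $R^*_L(2)$; the new values are rounded down}\label{tab}
\medskip
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}ccccccc}
\hline
$s_L$ & $2_2$ & $2_3$ & $2_4$ & $2_5$ & $2_6$ & $2_\infty$\\
\hline
$\underline R^*_L(2)$, from~\cite{sld} & $0.2457$ & $0.2635$ & $0.2744$ & $0.2819$ & $0.2874$ & $0.3219$\\
$r_L$, from Theorem~1 & $0.2668$ & $0.3001$ & $0.3201$ & $0.3334$ & $0.3429$ & $0.4000$\\
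\hline
\end{tabular*}
\end{table}

A different block distribution shows that the constant-weight ensemble is not optimal for the ordinary
disjunctive sum either.
\medskip

\textbf{Theorem 2.}\quad (Strict improvement for LD codes of strength two).
{\em For every integer $L\ge1$,}
$$
R_L(2)>\underline R_L(2).
$$

The gain produced by our proof of Theorem~2 is very small, and we claim only that it is positive.
\medskip

\textbf{Remark 1.}\quad
The ingredients have the following origins. K\"orner and Marton~\cite{km88} beat a probabilistic bound for perfect hashing
by concatenating a random outer code with a short inner code. Xing and Yuan~\cite{xy23} allowed inner codes that
do not themselves have the required property. Statement~1 combines this method with the composition constraint
of~\cite{drr89,sld}. The inner code in Statement~2 is the shortened Nordstrom--Robinson code. Its separating property is known,
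and for $L=1$ it was concatenated with algebraic geometry codes in~\cite{cs03,r13}. Our observation is that with a
random outer code it loses to~\eqref{old} at $L=1$ but wins at every larger $L$.
The idea of keeping only the blocks of odd parity, used in Theorem~2, is taken from the work of Yuan and Zhu~\cite{yz26}
on trifferent codes.

\section{Proof of Theorem 1}

The lemmas of this section and the next one are proved in the Appendix. We shall twice use the following consequence
of the log-sum inequality: if a distribution $\tau$ is concentrated on a set $U$, then for any distribution $P$,
\begin{equation}\label{logsum}
D(\tau\|P)\ge-\log P(U).
\end{equation}

\textbf{Proof of Statement 1.}\quad
The first lemma is the random coding bound for the block ensemble. The second identifies its case $n=1$.
\medskip

\textbf{Lemma 1.}\quad
{\em For every $n$ and every distribution $\mu$ on $\{0,1\}^n$,}
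$$
R^*_L(s)\ge\frac{E^*_L(s,\mu)}{n(m-1)},\qquad R_L(s)\ge\frac{E_L(s,\mu)}{n(m-1)}.
$$

\textbf{Lemma 2.}\quad
{\em For $0<Q<1$ we have $E^*_L(s,\nu_Q)=A^*_L(s,Q)$ and $E_L(s,\nu_Q)=A_L(s,Q)$.}
\medskip

Lemma~1 gives the first inequality in~\eqref{new}. Restricting the supremum to $n=1$ and applying Lemma~2
gives the second. $\quad\square$
\medskip

\textbf{Proof of Statement 2.}\quad
Let $\mu_C$ be the uniform distribution on a set $C\subseteq\{0,1\}^n$. For $Y\in C^s$, let $\ell(Y)$ be the number
of words of $C$ symmetrically covered by $Y$. Inequality~\eqref{logsum} with $U=\B^*_n$ and $P=\mu_C^m$ yields, for any $s$,
\begin{equation}\label{uniform}
E^*_L(s,\mu_C)\ge-\log\left[\frac1{|C|^s}\sum_{Y\in C^s}\left(\frac{\ell(Y)}{|C|}\right)^L\right]
\ge L\log\frac{|C|}{\ell_s(C)}.
\end{equation}

\textbf{Lemma 3.}~\cite{cs03,r13}.\quad
{\em There is a set $C\subset\{0,1\}^{15}$ of size $128$ in which no word is symmetrically covered by two other words.}
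\medskip

For this set and $s=2$, we have $\ell(Y)=1$ if the two words of $Y$ coincide, and $\ell(Y)=2$ otherwise.
The expression in square brackets in~\eqref{uniform} therefore equals
$$
\frac1{128}\cdot128^{-L}+\frac{127}{128}\cdot64^{-L}=2^{-6L}\left(1-\frac{1-2^{-L}}{128}\right).
$$
Dividing its negative logarithm by $n(m-1)=15(L+1)$, we obtain~\eqref{rL}.

It remains to compare $r_L$ with the old bound. In~\eqref{Astar} the term $s\,h(Q)-H(\sigma)$ is nonnegative by subadditivity
of entropy, and neither the square bracket nor the range of $\sigma$ depends on $L$. Hence $A^*_L(s,Q)/L$ does not increase with $L$.
By~\cite[Table~1]{sld}, $\underline R^*_2(2)<0.246$. So for all $L\ge2$,
$$
\underline R^*_L(2)\le\frac{L}{L+1}\max_Q\frac{A^*_2(2,Q)}2
=\frac L{L+1}\cdot\frac32\,\underline R^*_2(2)<0.369\,\frac L{L+1}.
$$
Since $1.08\cdot0.369<0.4$, the statement follows. $\quad\square$
\medskip

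\textbf{Proof of Statement 3.}\quad
Denote the right-hand side of~\eqref{limit} by $\rho(s)$. By~\eqref{uniform},
$\widehat R^*_L(s)\ge\frac L{s+L-1}\rho(s)$.

Conversely, take an SLD $s_L$-code of length $N$ and size $t\ge m$, and let $C$ be the set of its distinct columns.
No column occurs $L+1$ times. Otherwise one copy, together with $s-1$ further columns, would symmetrically cover
$L$ other copies. Thus $|C|\ge t/L$. Any collection of at most $s$ columns can be extended to $s$ columns with distinct
indices, and these symmetrically cover at most $L-1$ other columns. Thus $\ell_s(C)\le s+L-1$. It follows that
$t\le L(s+L-1)2^{N\rho(s)}$, and so $R^*_L(s)\le\rho(s)$. Altogether,
$$
\frac L{s+L-1}\,\rho(s)\le\widehat R^*_L(s)\le R^*_L(s)\le\rho(s).
$$
Letting $L\to\infty$ proves~\eqref{limit}. The set from Lemma~3 gives $\rho(2)\ge\frac1{15}\log\frac{128}2=\frac25$.
$\quad\square$

\section{Proof of Theorem 2}

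In this section $s=2$ and $m=L+2$, and admissibility refers to $\B_n$. We first describe the minimizing distribution
for $n=1$. For a parameter $z>0$ put
$$
v\eq z(2+z)^L,\qquad Z\eq1+(2+z)v,\qquad Q\eq\frac{(1+z)v}Z,
$$
and define a distribution on the rows $\xi=(\xi_1,\dots,\xi_m)\in\B_1$ by
\begin{equation}\label{pi}
\pi(\xi)\eq\frac1Z\,z^{\xi_1+\xi_2}(1+z)^{\xi_3+\dots+\xi_m}.
\end{equation}
The set $\B_1$ consists of the zero row and of all rows with $(\xi_1,\xi_2)\ne(0,0)$. The weights in~\eqref{pi} therefore
sum to $1+(2z+z^2)(2+z)^L=Z$ before normalization. The rows with $\xi_1=1$ have total weight $z(1+z)(2+z)^L$,
and those with $\xi_3=1$ have total weight $(2z+z^2)(1+z)(2+z)^{L-1}$. Both weights equal $(1+z)v$.
Hence all marginals of $\pi$ equal $\nu_Q$. We regard $\pi^n$ as a distribution on $\B_n$ with independent rows, and put
$$
a(z)\eq D(\pi\|\nu_Q^m),\qquad \kappa(z)\eq2\log z+L\log(1+z)-m\log\frac Q{1-Q}.
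$$

\textbf{Lemma 4.}\quad
{\em Let $\mu$ be a distribution on $\{0,1\}^n$ with mean Hamming weight $qn$, and let $\tau$ be admissible for $\mu$.
Then for every $z>0$,}
\begin{equation}\label{identity}
D(\tau\|\mu^m)=n\,a(z)+n\,\kappa(z)(q-Q)+D(\tau\|\pi^n)-m\,D(\mu\|\nu_Q^n).
\end{equation}

\textbf{Lemma 5.}\quad
{\em There is $z>0$ for which $a(z)=(L+1)\underline R_L(2)$, $\kappa(z)=0$ and $v<1$.}
\medskip

Fix this value of $z$. For $S\subseteq[m]$ let
$$
\gamma_S\eq\sum_{\xi\in\B_1}\pi(\xi)\,(-1)^{\sum_{k\in S}\xi_k}.
$$
The next lemma says that the largest nontrivial parity bias of $\pi$ is attained only on sets of size three.
\medskip

\textbf{Lemma 6.}\quad
{\em If $v<1$, there is $\gamma\in(0,1)$ such that $\gamma_S=\gamma$ for the $L$ sets $S=\{1,2,k\}$, $3\le k\le m$,
and $|\gamma_S|<\gamma$ for every other nonempty $S\subseteq[m]$.}
\medskip

Let $\mu$ be the distribution $\nu_Q^n$ conditioned on the weight being odd. As $n\to\infty$, the probability of this
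condition is
$$
p_n=\tfrac12\left(1-\gamma_{\{1\}}^n\right)=\tfrac12\left(1+o(\gamma^n)\right),
$$
and $D(\mu\|\nu_Q^n)=-\log p_n$. Every admissible $\tau$ is concentrated on the set $U\subset\B_n$ of tuples whose
$m$ columns all have odd weight. The indicator that an integer $w$ is odd equals $(1-(-1)^w)/2$.
Multiplying these indicators over the $m$ columns, and using the independence of the rows and Lemma~6, we get
$$
\pi^n(U)=2^{-m}\sum_{S\subseteq[m]}(-1)^{|S|}\gamma_S^n=2^{-m}\left(1-L\gamma^n+o(\gamma^n)\right).
$$
Now \eqref{identity}, \eqref{logsum} and the equality $\kappa(z)=0$ give
$$
E_L(2,\mu)\ge n\,a(z)-\log\frac{\pi^n(U)}{p_n^m}=n\,a(z)-\log\left(1-L\gamma^n+o(\gamma^n)\right).
$$
Fix $n$ so large that the last logarithm is negative. By Lemmas~1 and~5,
$$
R_L(2)\ge\frac{E_L(2,\mu)}{n(L+1)}>\frac{a(z)}{L+1}=\underline R_L(2).\qquad\square
$$

\appendix
\section{Proofs of Lemmas 1--6}

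\textbf{Proof of Lemma 1.}\quad
We treat SLD codes. For LD codes one replaces $\B^*$ by $\B$ everywhere.
Let $C$ be the support of $\mu$ and $E\eq E^*_L(s,\mu)$. We may assume that $E>0$.
For $\delta>0$, let $\mathcal T_\delta$ be the set of distributions on $\B^*_n\cap C^m$ whose $m$ marginals are all within
$\delta$ of $\mu$ in the maximum norm. Let $E_\delta$ be the minimum of $D(\tau\|\mu^m)$ over $\mathcal T_\delta$.
The divergence is continuous on the simplex of distributions on $C^m$, and the compact sets $\mathcal T_\delta$ decrease to
the set of admissible distributions as $\delta\to0$. Hence $E_\delta\to E$.
Fix $R$ with $0<n(m-1)R<E$, and then $\delta$ with $n(m-1)R<E_\delta$.

Let $K\to\infty$, $N=nK$ and $t=\lfloor2^{RN}\rfloor$. Form $t$ columns, each consisting of $K$ blocks of length $n$,
with all blocks drawn independently from $\mu$. Call a column {\em typical} if the empirical distribution of its blocks
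is within $\delta$ of $\mu$. By the law of large numbers, the expected number of atypical columns is $o(t)$.

Call an ordered $m$-tuple of distinct indices {\em bad} if its columns are typical and form an element of $\B^*_N$.
In each of the $K$ block positions, the blocks of a bad tuple form an element of $\B^*_n$.
The joint type of the tuple therefore lies in $\mathcal T_\delta$. There are at most $(K+1)^{|C|^m}$ joint types, and a given
type $\tau$ occurs with probability at most $2^{-KD(\tau\|\mu^m)}$~\cite{ck81}. So the expected number of bad tuples is at most
$$
t^m(K+1)^{|C|^m}2^{-KE_\delta}\le t\,(K+1)^{|C|^m}\,2^{-K(E_\delta-n(m-1)R)}=o(t).
$$
Choose an outcome in which the total number of atypical columns and bad tuples is $o(t)$. Delete all atypical columns and one
column of each bad tuple. What remains is an SLD $s_L$-code of length $N$ and size $t-o(t)$. Hence $R^*_L(s)\ge R$,
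and $R$ can be taken arbitrarily close to $E/(n(m-1))$. $\quad\square$
\medskip

\textbf{Proof of Lemma 2.}\quad
Let $\xi=(\xi_1,\dots,\xi_m)$ have an admissible distribution $\tau$ on $\B^*_1$, and let $\sigma$ be the distribution of
$(\xi_1,\dots,\xi_s)$. All marginals equal $\nu_Q$, so $D(\tau\|\nu_Q^m)=m\,h(Q)-H(\tau)$.
For $k>s$, the symbol $\xi_k$ is determined when $(\xi_1,\dots,\xi_s)$ is $\0$ or $\1$. On the complementary event,
of probability $\sigma_*$, it equals $1$ with conditional probability $\beta\eq(Q-\sigma(\1))/\sigma_*$.
By the chain rule and the concavity of $h$,
$$
H(\tau)\le H(\sigma)+L\,\sigma_*h(\beta).
$$
Conversely, for any $\sigma$ with marginals $\nu_Q$ and $\sigma_*>0$ we have $\sigma(\1)\le Q\le1-\sigma(\0)$, so
$\beta\in[0,1]$. Drawing the last $L$ symbols independently from $\nu_\beta$ on the complementary event gives an admissible $\tau$
that attains equality. If $\sigma_*=0$, all symbols coincide and equality is trivial.
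Minimizing over $\sigma$ gives~\eqref{Astar}.

For $\B_1$, the symbol $\xi_k$ is determined only when $(\xi_1,\dots,\xi_s)=\0$. The same argument applies with
$1-\sigma(\0)$ in place of $\sigma_*$ and with $\beta=Q/(1-\sigma(\0))$. $\quad\square$
\medskip

\textbf{Proof of Lemma 3.}\quad
The Nordstrom--Robinson code has length $16$ and size $256$, and the distances between its distinct words
belong to $\{6,8,10,16\}$~\cite[Ch.~2, \S8]{ms77}. Choose $128$ of its words with the same last symbol, and delete that symbol.
In the resulting set $C$, all distances between distinct words belong to $\{6,8,10\}$.
If $\x$ is symmetrically covered by $\y(1)$ and $\y(2)$, then a row-by-row count of Hamming distances gives
$$
d(\y(1),\x)+d(\x,\y(2))=d(\y(1),\y(2)).
$$
For words of $C$ with $\x\ne\y(1),\y(2)$, the left-hand side is at least $12$ and the right-hand side is at most $10$.
This is impossible. $\quad\square$
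\medskip

\textbf{Proof of Lemma 4.}\quad
By~\eqref{pi}, on $\B_1$ we have
$$
\log\frac{\pi(\xi)}{\nu_Q^m(\xi)}=c_0+c_1(\xi_1+\xi_2)+c_2(\xi_3+\dots+\xi_m),
$$
where $c_0$ is a constant, $c_1=\log z-\log\frac Q{1-Q}$ and $c_2=\log(1+z)-\log\frac Q{1-Q}$.
Note that $2c_1+Lc_2=\kappa(z)$. Averaging over $\pi$ gives $a(z)=c_0+\kappa(z)Q$.
Summing over the $n$ rows and averaging over $\tau$ gives
$$
n(c_0+\kappa(z)q)=n\,a(z)+n\,\kappa(z)(q-Q).
$$
This is the $\tau$-average of the middle term on the right of the identity
$$
\log\frac\tau{\mu^m}=\log\frac\tau{\pi^n}+\log\frac{\pi^n}{(\nu_Q^n)^m}-\log\frac{\mu^m}{(\nu_Q^n)^m},
$$
which holds on the support of $\tau$. The first term on the right has average $D(\tau\|\pi^n)$. The last logarithm
has average $m\,D(\mu\|\nu_Q^n)$, because every column has distribution $\mu$. $\quad\square$
\medskip

\textbf{Proof of Lemma 5.}\quad
Take $n=1$ and $\mu=\nu_Q$ in~\eqref{identity}. The right-hand side becomes $a(z)+D(\tau\|\pi)$, and $\tau=\pi$ is admissible.
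Hence $A_L(2,Q)=a(z)$ by Lemma~2.

As a function of $z$, the number $Q$ is continuous, tends to $0$ as $z\to0$, and tends to $1$ as $z\to\infty$. So it takes every value in $(0,1)$.
The function $a(z)$ is continuous. It is positive, since $\pi$ and $\nu_Q^m$ have different supports.
It tends to $0$ at both ends of $(0,\infty)$, since $a(z)\le m\,h(Q)$. Thus it attains its maximum at some $z>0$, and at this point
$$
a(z)=\max_{0<q<1}A_L(2,q)=(L+1)\underline R_L(2).
$$

For this $z$, take $n=1$ and $\mu=\nu_q$ in~\eqref{identity}. For all $q\in(0,1)$ we obtain
$$
a(z)\ge A_L(2,q)\ge a(z)+\kappa(z)(q-Q)-m\,D(\nu_q\|\nu_Q).
$$
Since $D(\nu_q\|\nu_Q)=O((q-Q)^2)$ as $q\to Q$, this forces $\kappa(z)=0$.

We have $Q/(1-Q)=(1+z)v/(1+v)$. So the equation $\kappa(z)=0$ can be written as
\begin{equation}\label{critical}
1+\frac1z=\left(1+\frac1v\right)^{1+L/2}.
\end{equation}
Suppose that $v\ge1$, and put $b\eq1/v\in(0,1]$. The function $(1+b)^{1+L/2}$ is convex on $[0,1]$, and
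$2^{1+L/2}-1\le2^L$ because $(2^{L/2}-1)^2\ge0$. Therefore
$$
(1+b)^{1+L/2}\le1+(2^{1+L/2}-1)b\le1+2^Lb<1+(2+z)^Lb=1+\frac1z.
$$
This contradicts~\eqref{critical}. Hence $v<1$. $\quad\square$
\medskip

\textbf{Proof of Lemma 6.}\quad
From $v<1$ we get $z<1$. Put $\theta\eq z/(2+z)\in(0,1)$. Let $S$ contain $i$ elements of $\{1,2\}$ and $r$ elements of
$\{3,\dots,m\}$. The zero row contributes $1$ to $Z\gamma_S$. The other rows of $\B_1$ contribute
$$
\left[(1-z)^i(1+z)^{2-i}-1\right](-z)^r(2+z)^{L-r}.
$$
Hence
$$
Z\gamma_S=1+v\,e_{i,r},\qquad e_{i,r}\eq(-\theta)^rd_i,\qquad d_0=2+z,\quad d_1=-z,\quad d_2=-(2-z).
$$
Let $(i,r)\ne(0,0)$. If $e_{i,r}$ is negative, then it is at least $-z$ for $i=0,1$ and at least $-(2-z)$ for $i=2$.
In either case $-2<v\,e_{i,r}<0$, so $|Z\gamma_S|<1$. The positive values are as follows:
\begin{align*}
i=0,\ r\ge2\text{ even}:&\qquad e_{i,r}\le\theta^2(2+z)=\theta z;\\
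i=1,\ r\text{ odd}:&\qquad e_{i,r}\le\theta z;\\
i=2,\ r\text{ odd}:&\qquad e_{i,r}=\theta^r(2-z).
\end{align*}
Since $z<2-z$, the largest of them is $\theta(2-z)$, and it is attained only at $(i,r)=(2,1)$. So the lemma holds with
$$
\gamma\eq\frac{1+v\,\theta(2-z)}{1+v(2+z)}\in\left(\frac1Z,\,1\right).\qquad\square
$$

\end{document}
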